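# The strength of term-by-term convex hulls for systems of bounded products

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of a covering constraint $x_1x_2\ge y$ with bounds on all three variables is known in closed form. We ask how well these hulls approximate the convex hull of a system $x_ix_j\ge y_{ij}$, $0\le y_{ij}\le c_{ij}$, over a nonnegative box $[l,u]$. The gap of a relaxation is the factor by which $y$ must be reduced to reach the hull. If $u_iu_j\le Rc_{ij}$ for every term, the worst gap is $\frac12\ln R+O(1)$, against at least $\sqrt R$ for McCormick's relaxation. If each term is convexified together with $k$ univariate functions of each of its variables, the worst gap for the best choice of functions is $\Theta(1+\ln R/(k+1))$. If the terms share all univariate functions, the gap is at most $4/3$, and no smaller constant holds for all $R$. A linear program of size polynomial in the number of terms, $\ln R$ and $1/\epsilon$ has gap at most $4/3+\epsilon$. For monomial covering constraints with two-sided bounds, where we enlarge $x$ instead of reducing $y$, the corresponding sharp constants are $2$ for bivariate monomials and $e$ in general.

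## 1 Introduction

Factorable programming relaxes a nonconvex problem one term at a time, following McCormick [13]. The result depends on how well each term is relaxed, and on how much is lost when the relaxations are intersected.

For products whose value is bounded, the first issue is well understood. Belotti et al. [6] give an infinite family of linear inequalities. Nguyen, Richard and Tawarmalani [14] obtain closed-form convex hulls, including that of the covering set $x_1^{b_1}x_2^{b_2}\ge x_3$, $b_1,b_2\ge1$, in a positive box. Anstreicher et al. [2] give second-order cone descriptions in the bilinear case, and Belotti [5] replaces the box by a cone. Zhang et al. [20] convexify a bounded product together with the squares of its variables on a particular square. Oh and Yang [15] convexify several packing constraints with a common variable. Zhu et al. [21] approach simultaneous hulls by discretization.

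The second issue has been quantified for products without such bounds. In that case, the concave envelopes of bilinear terms with positive coefficients add up to the concave envelope of the sum [12, 16]. With arbitrary signs, the worst ratio of relaxation gaps is of order $\sqrt n$ [7]. We know of no such analysis for the hulls of [14].

Let $E$ be the edge set of a simple graph on $\{1,\dots,n\}$ without isolated vertices. For $0\le l<u$ and $c>0$, we study
$$S=\big\{(x,y)\in[l,u]\times\mathbb R^E \;\big|\; x_ix_j\ge y_{ij},\ 0\le y_{ij}\le c_{ij}\ \text{ for } ij\in E\big\}.$$
For $R>1$, we call $S$ an *$R$-instance* if $u_iu_j\le Rc_{ij}$ for all $ij\in E$. The *gap* of a relaxation $P\supseteq S$ is
$$\operatorname{gap}(P)=\inf\{\gamma\ge1 \mid (x,y/\gamma)\in\operatorname{conv}(S)\text{ for all }(x,y)\in P\}.$$
Thus, for weights $w\ge0$, the overestimator of $\sum w_{ij}\min\{x_ix_j,c_{ij}\}$ given by $P$ is at most $\operatorname{gap}(P)$ times the concave envelope.

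Let $P_0$ be the intersection of the convex hulls of the individual terms. It equals $\operatorname{conv}(S)$ when the bounds $c_{ij}$ are redundant, but not in general. Take $E=\{12,23\}$, $[l,u]=[0,2]^3$ and $c_{12}=c_{23}=1$. The point $x=(1,\frac14,\frac1{16})$, $y=(\frac12,\frac18)$ lies in $P_0$, since for each term it lies between the origin and $(2,\frac12,1)$. It is tight for the valid inequalities $y_{12}\le x_1/4+x_2$ and $y_{23}\le x_2/4+x_3$. On $S$, equality in the first forces $x_2\in\{0,\frac12\}$, and equality in the second forces $x_2\in\{0,2\}$. Hence the point is not in $\operatorname{conv}(S)$.

The two terms disagree on how to decompose $x_2$. A natural remedy is to convexify each term together with auxiliary variables for univariate functions, such as $x_2^2$, and to share these variables between terms; compare [3]. Let $\Gamma_k(R)$ be the worst gap over $R$-instances when $k$ functions of each variable are shared, the functions being chosen optimally for the instance. Let $\Gamma_\infty(R)$ be the worst gap when the terms must agree on the entire decomposition of each variable. We prove that
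$$\begin{aligned}
1+\tfrac12\ln R\ &\le\ \Gamma_0(R)\ \le\ \tfrac52+\tfrac12\ln R,\\
\frac{\ln R}{4(k+1)}\ &\le\ \Gamma_k(R)\ \le\ \frac73+\frac{4\ln R}{3k}\qquad(k\ge1),\\
\frac43-\frac3{\ln R}\ &\le\ \Gamma_\infty(R)\ \le\ \frac43 .
\end{aligned}$$
The lower bounds already hold for $l=0$, and in that case $\frac52$ improves to $\frac32$.

These bounds have three consequences. First, the hulls of [14] keep a large advantage over McCormick's relaxation in systems of any size. The latter has gap at least $\sqrt R$ for one term: with $l=0$, $u_1=u_2=\sqrt R$ and $c_{12}=1$, it contains $(R^{-1/2},R^{-1/2},1)$, whereas $y_{12}\le\sqrt{x_1x_2}$ on the hull. Second, no fixed number of shared functions gives a gap bounded independently of $R$. Third, logarithmically many do, and they lead to a compact linear program with gap arbitrarily close to $4/3$ or better. We also show that some constant loss is unavoidable for tractable relaxations unless P = NP.

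Several ingredients have precedents. Agreement of univariate marginals defines the local polytope of graphical models [18]. Couplings of marginals are used to convexify submodular and supermodular functions in [4, 10], where the monotone coupling is optimal. The function $\min\{x_ix_j,c_{ij}\}$ is in general neither, so we need a different rounding. The logarithm in $\Gamma_0$ is akin to the logarithmic gaps between singular values and densities of submatrices [8, 11]. Our lower bounds use an inequality of Zbăganu [19].

Section 2 defines the relaxations and collects common tools. Sections 3, 4 and 5 bound $\Gamma_0$, $\Gamma_\infty$ and $\Gamma_k$, respectively. Section 6 treats monomials with two-sided bounds, and Section 7 concludes.

## 2 Preliminary results

Write $f_{ij}(x)=\min\{x_ix_j,c_{ij}\}$, and let $S_{ij}$ be the three-variable set defined by the term $ij$ and its bounds. Let $g_i:[l_i,u_i]\to\mathbb R^k$ be bounded Borel maps. We define $P(g)$ as the set of $(x,y)$ for which there are $z_1,\dots,z_n\in\mathbb R^k$ with
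$$(x_i,z_i,x_j,z_j,y_{ij})\in\operatorname{conv}\{(a,g_i(a),b,g_j(b),t)\mid(a,b,t)\in S_{ij}\}\qquad(ij\in E).$$
For $k=0$, this is $P_0$.

The mean of a bounded random vector lies in the convex hull of its range. Hence $(x,y)\in P(g)$ if and only if $y\ge0$ and each edge has its own random pair $(X_i,X_j)$ in the box such that
$$\mathbb E(X_i,X_j)=(x_i,x_j),\qquad \mathbb Ef_{ij}(X)\ge y_{ij},$$
and $\mathbb Eg_i(X_i)$ is the same for all edges at $i$. We call these *local pairs*. We define $P_\infty$ by requiring that the law of $X_i$ be the same for all edges at $i$. Then
$$\operatorname{conv}(S)\subseteq P_\infty\subseteq P(g)\subseteq P_0 .$$
With suprema over all $R$-instances, we set $\Gamma_k(R)=\sup\inf_g\operatorname{gap}(P(g))$ and $\Gamma_\infty(R)=\sup\operatorname{gap}(P_\infty)$.

The nonincreasing quantile function of a random variable $X$ is $X^*(t)=\inf\{a\mid\Pr(X>a)\le t\}$, $0<t<1$. After enlarging the probability space, we can write $X=X^*(U)$ with $U$ uniform on $(0,1)$.

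**Lemma 2.1.** *Let $x\in[l,u]$, $y\ge0$ and $\gamma\ge1$. If a random vector $X\in[l,u]$ satisfies $\mathbb EX-l\le\gamma(x-l)$ and $\mathbb Ef_{ij}(X)\ge y_{ij}$ for all $ij\in E$, then $(x,y/\gamma)\in\operatorname{conv}(S)$.*

*Proof.* Let $X'$ equal $X$ with probability $1/\gamma$, and $l$ otherwise. Then $\mathbb EX'\le x$ and $\mathbb Ef_{ij}(X')\ge y_{ij}/\gamma$. Replace $X'_i$ by $X_i'+t_i(u_i-X_i')$, with $t_i\in[0,1]$ chosen to make its mean $x_i$. No $f_{ij}$ decreases. Multiplying each $f_{ij}(X')$ by a constant in $[0,1]$ gives a random point of $S$ with mean $(x,y/\gamma)$. $\square$

The next lemma removes positive lower bounds at an additive cost of one.

**Lemma 2.2.** *Let $S^0$ be the $R$-instance obtained from an $R$-instance $S$ by replacing its box with $[0,u-l]$. If $P(g)$ has gap at most $\gamma$ for $S^0$, then the functions $g_i(\cdot-l_i)$ give gap at most $1+\gamma$ for $S$.*

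*Proof.* Take $(x,y)$ in the relaxation of $S$. For a local pair $X$, put $Z=X-l$. Then $X_iX_j=L(X)+Z_iZ_j$, where $L(x)=l_ix_j+l_jx_i-l_il_j$ is affine and $0\le L(x)\le x_ix_j$ on the box. Since $\min\{\cdot,c_{ij}\}$ is subadditive and concave on $[0,\infty)$,
$$y_{ij}\le f_{ij}(x)+y'_{ij},\qquad\text{where } y'_{ij}=\mathbb E\min\{Z_iZ_j,c_{ij}\}.$$
The point $(x-l,y')$ lies in the relaxation of $S^0$. So some random $Z'\in[0,u-l]$ has mean $x-l$ and satisfies $\mathbb Ef_{ij}(l+Z')\ge y'_{ij}/\gamma$ for all edges. Use $l+Z'$ with probability $\gamma/(1+\gamma)$, and $x$ otherwise. This vector has mean $x$, and the mean of $f_{ij}$ is at least $y_{ij}/(1+\gamma)$. Now apply Lemma 2.1. $\square$

The following inequality is equivalent to one of Zbăganu [19], also posed as Problem 6 of the 2000 USA Mathematical Olympiad. We include a proof for completeness.

**Lemma 2.3.** *For $v,x\in\mathbb R^n_{\ge}$, we have $\sum_{i,j}v_iv_j\min\{x_ix_j,1\}\le\sum_{i,j}v_iv_j\min\{x_i,x_j\}$.*

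*Proof.* In $L^2(0,1)$, let $\chi_a=\mathbf 1_{(0,a)}-a$ for $0\le a\le1$, and $\chi_a=-a\chi_{1/a}$ for $a>1$. In each of the cases $a,b\le1$, $a\le1<b$ and $a,b>1$, direct computation gives $\langle\chi_a,\chi_b\rangle=\min\{a,b\}-\min\{ab,1\}$. The claim is $\|\sum_iv_i\chi_{x_i}\|^2\ge0$. $\square$

All three lower bounds use the same *test instance*: the complete graph with $l=0$, $u_i=\rho:=\sqrt R$ and $c_{ij}=1$. For $h>0$ and small $\epsilon>0$, put $\bar x_i=\epsilon e^{-2ih}$. When discussing an edge $i<j$, we write
$$d=(j-i)h,\qquad m=\sqrt{\bar x_i\bar x_j},\qquad\text{so that}\quad \bar x_i=me^{d},\quad \bar x_j=me^{-d}.$$

**Corollary 2.4.** *If a relaxation $P$ of the test instance contains $(\bar x,y)$ with $y_{ij}=\eta_{ij}\sqrt{\bar x_i\bar x_j}$, then*
$$\operatorname{gap}(P)\ge\frac{2\tanh(h/2)}{n}\sum_{i<j}\eta_{ij}.\tag{1}$$
*If $\eta_{ij}=\eta(d)$ for a nonincreasing integrable function $\eta\ge0$, the right-hand side tends to $\int_0^\infty\eta$ as $n\to\infty$ and then $h\to0$.*

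*Proof.* Apply Lemma 2.3 with $v_i=e^{ih}$, and use $\min\{x_i,x_j\}\le x_j$ for $i<j$. Since $1+2\sum_{r\ge1}e^{-rh}=\coth(h/2)$, the inequality
$$2\sum_{i<j}v_iv_jy_{ij}\le\coth(h/2)\sum_jv_j^2x_j$$
is valid for $S$. Substituting $(\bar x,y/\gamma)$ gives (1). As $n\to\infty$, the bound tends to $2\tanh(h/2)\sum_{r\ge1}\eta(rh)$, which tends to the integral as $h\to0$. $\square$

## 3 Gap of $P_0$

**Proposition 3.1.** *For an $R$-instance with $l=0$, $\operatorname{gap}(P_0)\le\frac32+\frac12\ln R$.*

*Proof.* Scale so that all $u_i=1$. Then $c_{ij}\ge1/R$. Let $(x,y)\in P_0$, let $s_i=\min\{1,Rx_i\}$, and let $\theta$ be uniform on $(0,1)$. Define
$$(A_i,B_i)=\begin{cases}(1,1)&\text{if }\theta\le x_i,\\ (x_i/\theta,\ x_i/s_i)&\text{if }x_i<\theta\le s_i,\\ (0,0)&\text{if }\theta>s_i.\end{cases}$$
Then $A\ge B$, $\mathbb EA\le(1+\ln R)x$ and $\mathbb EB\le2x$. We apply Lemma 2.1 to the vector that equals $A$ or $B$ with equal probability. It suffices to show that $\mathbb Ef(A)+\mathbb Ef(B)\ge2y_{ij}$ for each $f=f_{ij}$.

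Assume $x_i\ge x_j$, and put $p=x_ix_j$ and $c=c_{ij}$. The functions $c$, $x_j$ and $\sqrt{cx_ix_j}$ are concave overestimators of $f$. Hence $y_{ij}\le\min\{c,x_j,\sqrt{cp}\}$, and we may assume $x_j>0$.

**Case 1: $p\ge c$.** Then $s_i=s_j=1$, so $B_i\ge x_i$ and $B_j\ge x_j$. Both expectations equal $c$.

**Case 2: $p<c$ and $Rx_j\le x_i$.** For $\theta\le Rx_j$, we have $B_i=1$ and $B_j\ge1/R$. Both expectations are at least $x_j$.

**Case 3: $p<c$ and $Rx_j>x_i$.** If $s_j=1$, then $f(B)\ge p$. If $s_j<1$, then $f(B)\ge1/R$ for $\theta\le x_i$. In both situations, $\mathbb Ef(B)\ge p/s_j$.

Let $\tau=\max\{x_i,\sqrt{p/c}\}$. We have $\tau\le s_j$, because $p<c$ and $p/c\le Rx_ix_j\le(Rx_j)^2$. Moreover, $f(A)=p/\theta^2$ for $\tau\le\theta\le s_j$, and $f(A)\ge p/\tau^2$ for $\theta\le\tau$. Therefore $\mathbb Ef(A)\ge2p/\tau-p/s_j$. The two expectations add up to at least $2p/\tau=2\min\{x_j,\sqrt{cp}\}$. $\square$

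**Proposition 3.2.** *$\Gamma_0(R)\ge1+\frac12\ln R$.*

*Proof.* For an edge $i<j$ of the test instance, let $a=\min\{e^d,\rho\}$. Take the pair $(a,1/a)$ with probability $mae^{-d}$, and $(0,0)$ otherwise. Its mean is at most $(\bar x_i,\bar x_j)$. Lemma 2.1, applied to this edge alone, shows that Corollary 2.4 applies to $P_0$ with $\eta(d)=\min\{1,\rho e^{-d}\}$. The integral of $\eta$ is $1+\ln\rho$. $\square$

Together with Lemma 2.2, these propositions give the following theorem.

**Theorem 3.3.** *For $R>1$, $\ 1+\frac12\ln R\le\Gamma_0(R)\le\frac52+\frac12\ln R$. Over $R$-instances with $l=0$, the worst gap of $P_0$ lies between $1+\frac12\ln R$ and $\frac32+\frac12\ln R$.* $\square$

## 4 Gap of $P_\infty$

### 4.1 The constant $4/3$

We first bound the value of a local pair in terms of its marginals. Let $\Lambda(z)=z$ for $0\le z\le1$, and $\Lambda(z)=2-1/z$ for $z\ge1$.

**Lemma 4.1.** *Let $X,Y$ be bounded nonnegative random variables, and let $Z(t)=X^*(t)Y^*(t)$. Then*
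$$\mathbb E\min\{XY,1\}\le\int_0^1\min\Big\{1,\ \frac{\Lambda(Z(t))+\Lambda(Z(1-t))}2\Big\}\,dt.\tag{2}$$

*Proof.* Write $X=X^*(U)$ and $Y=Y^*(V)$ with $U,V$ uniform. For fixed $(U,V)$, both sides of (2) are continuous under almost everywhere convergence of $X^*$ and $Y^*$. We may therefore assume that these functions are positive, continuous and strictly decreasing on $[0,1]$. Then $Y^*=\omega(X^*)$ for an increasing homeomorphism $\omega$ of $[0,\infty)$. Replacing $(X,Y)$ by $(X/\tau,\tau Y)$, where $\tau\omega(\tau)=1$, we may also assume that $\omega(1)=1$.

For $a,b\in[0,1]$, let $\phi(a)=\int_0^a\omega$ and $\psi(b)=\int_0^b\omega^{-1}$. These functions are 1-Lipschitz on $[0,1]$. Young's inequality gives
$$\phi(a)+\psi(b)\ge ab\quad\text{on }[0,1]^2,\quad\text{with equality if }b=\omega(a).\tag{3}$$
For $a,b>1$, set $\phi(a)=1-\psi(1/a)$ and $\psi(b)=1-\phi(1/b)$. Since $\phi(1)+\psi(1)=1$, both functions are continuous and increasing, and $\phi(a)+\psi(1/a)=1$ for all $a>0$. We claim that, for $a,b\ge0$,
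$$\min\{ab,1\}\le\phi(a)+\psi(b),\qquad \phi(a)+\psi(\omega(a))\le\Lambda(a\omega(a)).\tag{4}$$

The first inequality follows from monotonicity if $ab\ge1$, and from (3) if $a,b\le1$. By symmetry, the remaining case is $a>1$ and $b<1/a$. There,
$$\phi(a)+\psi(b)=1-\big(\psi(1/a)-\psi(b)\big)\ge1-(1/a-b)\ge1-a(1/a-b)=ab.$$
The second inequality is the equality case of (3) if $a\le1$. If $a>1$, then $b=\omega(a)>1$, and (3) gives $\phi(a)+\psi(b)=2-\psi(1/a)-\phi(1/b)\le2-1/(ab)$.

Put $F=\phi(X^*)$ and $G=\psi(Y^*)$, which are decreasing. By (4), the left-hand side of (2) is at most $\mathbb E\min\{1,F(U)+G(V)\}$. Among couplings of two bounded random variables, the oppositely ordered coupling maximizes the mean of every concave function of their sum [17]. Hence this quantity is at most
$$\int_0^1\min\{1,F(t)+G(1-t)\}\,dt\le\int_0^1\min\Big\{1,\frac{(F+G)(t)+(F+G)(1-t)}2\Big\}\,dt,$$
where we averaged over $t$ and $1-t$ and used concavity. Finally, $F+G\le\Lambda(Z)$ by (4). $\square$

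We next construct one random vector that attains three quarters of this bound on all edges at once. It does not depend on $E$ or $c$.

**Proposition 4.2.** *For each $(x,y)\in P_\infty$, there is a random vector $X\in[l,u]$ with $\mathbb EX=x$ and $\mathbb Ef_{ij}(X)\ge\frac34y_{ij}$ for all $ij\in E$.*

*Proof.* Let $\xi_i$ be the quantile function of the common law of variable $i$. Draw $T$ uniformly from $(0,\frac12)$, and put $a_i=\xi_i(T)\ge b_i=\xi_i(1-T)$. Independently, draw $W$ uniformly from $(0,1)$. Using one further coin for all $i$, set
$$X_i=\begin{cases}\sqrt{Wa_i^2+(1-W)b_i^2}&\text{with probability }3/4,\\[1mm] 2a_ib_i/(a_i+b_i)&\text{with probability }1/4,\end{cases}$$
where $0/0=0$. Then $b_i\le X_i\le a_i$, and
$$\mathbb E[X_i\mid T]=\frac34\cdot\frac{2(a_i^2+a_ib_i+b_i^2)}{3(a_i+b_i)}+\frac14\cdot\frac{2a_ib_i}{a_i+b_i}=\frac{a_i+b_i}2 .$$
Hence $\mathbb EX=x$.

Fix an edge. The construction commutes with scaling a coordinate, so we may assume $c_{ij}=1$. Condition on $T$, and put
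$$A=a_ia_j,\qquad B=b_ib_j,\qquad J=\min\{1,\tfrac12(\Lambda(A)+\Lambda(B))\}.$$
Lemma 4.1 gives $y_{ij}\le\mathbb EJ$. It suffices to show that $\mathbb E[f_{ij}(X)\mid T]\ge\frac34J$, and we may assume $A>0$.

In the first branch, $X_iX_j\ge WA+(1-W)B$ by the Cauchy–Schwarz inequality. In the second, $X_iX_j\ge H:=2AB/(A+B)$, because $(a_i+b_i)(a_j+b_j)\le2(A+B)$. The conditional mean is thus at least $\frac34I+\frac14\min\{1,H\}$, where
$$I=\int_0^1\min\{1,wA+(1-w)B\}\,dw .$$
It is therefore enough to prove that
$$2(J-I)\le\tfrac12\min\{1,H\}.\tag{5}$$
If $A\le1$ or $B\ge1$, then $I=J$. Otherwise $B<1<A$, and
$$2(J-I)=\frac{(1-B)^2}{A-B}-\max\Big\{0,\frac1A-B\Big\}.$$

**Case 1: $AB\ge1$.** Since $A\ge1/B$, we have $\min\{1,H\}\ge2B/(1+B^2)$ and
$$2(J-I)\le\frac{(1-B)^2}{1/B-B}=\frac{B(1-B)}{1+B}\le\frac B{1+B^2}.$$

**Case 2: $AB<1$.** Here $H\le\sqrt{AB}<1$, and
$$2(J-I)=\frac{B(A-1)^2}{A(A-B)}\le\frac{B(A-B)}A\le\frac{AB}{A+B}=\frac H2 .$$
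This proves (5). $\square$

**Proposition 4.3.** *$\Gamma_\infty(R)\ge\frac43-3/\ln R$.*

*Proof.* Let $L=\ln R$. In the test instance, give variable $i$ the density $\bar x_i/(La^2)$ on $[1/\rho,\rho]$, and put its remaining mass at $0$. Its mean is $\bar x_i$. Take $\epsilon$ so small that each mass at $0$ is at least $\frac12$.

Consider an edge $i<j$ with $d<\ln\rho$, and let $r=\rho e^{-d}$. Both $e^{-d}X_i$ and $e^dX_j$ have density $m/(La^2)$ on $[1/r,r]$. We couple these parts as follows. For $t\in[1/r,1]$, in units of $m/L$, put mass $dt$ at $(t,1/t)$, mass $dt$ at $(1/t,t)$, and mass $(t^{-2}-1)\,dt$ at $(t,t)$. Both marginals have the required density. Pair the remaining positive values of each variable with the value $0$ of the other, and put the rest of the mass at $(0,0)$.

The mean of $f_{ij}$ is $m\eta(d)$, where
$$\eta(d)=\frac1L\int_{1/r}^1(3-t^2)\,dt\ge\frac1L\Big(\frac83-\frac{3e^d}\rho\Big).$$
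For $d\ge\ln\rho$, use any coupling and $\eta(d)=0$. Since $\ln\rho=L/2$, we get $\int_0^\infty\eta\ge\frac43-3/L$. Corollary 2.4 completes the proof. $\square$

Propositions 4.2 and 4.3 and Lemma 2.1 yield the following theorem.

**Theorem 4.4.** *For $R>1$, $\ \frac43-3/\ln R\le\Gamma_\infty(R)\le\frac43$. In particular, $\frac43$ is the smallest constant that bounds $\operatorname{gap}(P_\infty)$ on all instances.* $\square$

### 4.2 A compact linear relaxation

Fix $q>1$, let $K=\lceil\log_qR\rceil$, and let
$$D_i=\{l_i\}\cup\big(\{u_iq^{-r}\mid r=0,\dots,K\}\cap[l_i,u_i]\big).$$
We introduce variables $\lambda_i(a)\ge0$ and $\pi_{ij}(a,b)\ge0$ for $a\in D_i$ and $b\in D_j$. Let $P^q$ be the projection onto $(x,y)$ of the system
$$\begin{gathered}
\sum_a\lambda_i(a)=1,\qquad\sum_aa\lambda_i(a)=x_i,\\
\sum_b\pi_{ij}(a,b)=\lambda_i(a),\qquad\sum_a\pi_{ij}(a,b)=\lambda_j(b),\\
0\le y_{ij}\le c_{ij},\qquad y_{ij}\le\sum_{a,b}\min\{ab,\,q^2c_{ij}\}\,\pi_{ij}(a,b).
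\end{gathered}\tag{6}$$

**Theorem 4.5.** *For every $R$-instance, $S\subseteq P^q$ and $\operatorname{gap}(P^q)\le\frac43q^2$. Hence, for $0<\epsilon\le1$, gap at most $\frac43+\epsilon$ is achieved with $O(|E|(1+\epsilon^{-1}\ln R)^2)$ variables and linear constraints.*

*Proof.* Let $(x,y)\in S$. Choose $\lambda_i$ with mean $x_i$, supported on two consecutive points $a_i^-<a_i^+$ of $D_i$. Let $\pi_{ij}$ be the product of $\lambda_i$ and $\lambda_j$. If $a_i^+a_j^+\le q^2c_{ij}$, the last sum in (6) equals $x_ix_j$. Otherwise $a_i^+a_j^+>u_iu_j/R$, so $a_i^+>u_iq^{-K}$ and hence $a_i^-\ge a_i^+/q$. The same holds for $j$. Then $a_i^-a_j^->c_{ij}$, and the sum is at least $c_{ij}$. Thus $S\subseteq P^q$.

If $(x,y)\in P^q$, the laws $\pi_{ij}$ show that $(x,y/q^2)\in P_\infty$. Theorem 4.4 gives the gap. For the last statement, take $q=1+\epsilon/4$. $\square$

Under the usual complexity assumption, $\frac43$ cannot be replaced by $1$ in this theorem, whatever relaxation is used.

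**Proposition 4.6.** *There is $\delta>0$ such that, unless P = NP, no family of relaxations over which linear functions can be maximized in polynomial time has gap at most $1+\delta$ on all $2$-instances.*

*Proof.* It is NP-hard to approximate the vertex cover number $\tau$ of a cubic graph within some constant factor greater than one [1]. Let the graph have $\nu$ vertices and edge set $F$, so that $|F|=3\nu/2$ and $\tau\ge\nu/2$. For each vertex, take variables $x_i,x_{i'}\in[1,2]$. Use the terms $ij\in F$ with $c_{ij}=2$ and the terms $ii'$ with $c_{ii'}=4$. Maximize
$$\sum_{ij\in F}(y_{ij}-2)-\sum_i(x_i-1)+7\sum_i(2y_{ii'}-3x_i-3x_{i'}+4).$$

Over $S$, we may take $y=f(x)$. With $z=x-1$, each summand of the last sum equals $-z_i(1-z_{i'})-z_{i'}(1-z_i)$, which is at most $-\min\{z_i,1-z_i\}$. The rest of the objective is 7-Lipschitz in each $x_i$. So nothing is lost by rounding each $x_i$ to its nearest bound and setting $x_{i'}=x_i$. The objective is then minus the sum of the number of vertices with $x_i=2$ and the number of edges they leave uncovered. Its maximum is $-\tau$.

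Over a relaxation with gap at most $1+\delta$, the maximum lies between $-\tau$ and $-\tau+\delta(2|F|+56\nu)\le-(1-118\delta)\tau$. The result follows for small $\delta$. $\square$

## 5 Gap of $P(g)$

**Proposition 5.1.** *For an $R$-instance with $l=0$ and for $k\ge1$, there are $k$ functions of each variable for which $\operatorname{gap}(P(g))\le\frac43(1+\frac1k\ln R)$.*

*Proof.* Scale so that all $u_i=1$, and let $q=R^{1/k}$. For $r=1,\dots,k$, let the $r$th component of $g_i(a)$ equal $a$ on $(q^{-r},q^{1-r}]$ and $0$ elsewhere. Take $(x,y)\in P(g)$ with shared values $z_{ir}$, and put $z_{i0}=x_i-\sum_{r=1}^kz_{ir}$.

In each local pair, replace a value $X_i\le1/R$ by $1/R$ with probability $RX_i$, and by $0$ otherwise. Then do the same for $X_j$. This preserves $\mathbb Ef_{ij}$, because $f_{ij}$ is linear in either variable while that variable is at most $1/R$. For every edge at $i$ and every $a>0$, Markov's inequality now gives
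$$\Pr(X_i\ge a)\le F_i(a):=Rz_{i0}\mathbf 1_{\{a\le1/R\}}+\sum_{r=1}^k\frac{z_{ir}}{\max\{a,q^{-r}\}}\mathbf 1_{\{a\le q^{1-r}\}}.$$
Let $\mu_i$ be the law on $[0,1]$ with tail function $\min\{1,F_i\}$. Its mean $x_i'$ satisfies
$$x_i'\le\int_0^1F_i=z_{i0}+(1+\ln q)\sum_{r=1}^kz_{ir}\le(1+\ln q)x_i .$$
Since $\mu_i$ stochastically dominates each local law of $X_i$, we can increase the local pairs so that their marginals are the $\mu_i$. Hence $(x',y)\in P_\infty$. Apply Proposition 4.2, and then Lemma 2.1 with $\gamma=1+\ln q$. $\square$

No other choice of functions improves the order of this bound.

**Proposition 5.2.** *$\Gamma_k(R)\ge\dfrac{\ln R}{4(k+1)}$.*

*Proof.* Take the test instance with $h=(\ln\rho)/M$, for integers $n>M\ge1$, and let $g$ be arbitrary. Let $p$ be a probability vector indexed by $r\in\{\pm1,\dots,\pm M\}$. Define the law $\mu_i(p)$ to have mass $\bar x_ip_re^{-rh}$ at $e^{rh}$, and its remaining mass at $0$. This is possible for $\epsilon\le1/\rho$, and the mean is $\bar x_i$.

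Let $\Pi_i$ be the set of $p$ for which $\int g_i\,d\mu_i(p)$ has the same value as for the uniform vector. This polytope is defined by nonnegativity and $k+1$ linear equations. Each of its vertices therefore has at most $k+1$ nonzero entries. Let $w_{ir}=\max\{p_r\mid p\in\Pi_i\}>0$. The linear function $\sum_rp_r/w_{ir}$ is at most $k+1$ at every vertex, hence at the uniform vector. Thus
$$\sum_r1/w_{ir}\le2M(k+1).\tag{7}$$

Consider an edge with $j=i+r$ and $1\le r\le M$. Choose members of $\Pi_i$ and $\Pi_j$ that attain $w_{ir}$ and $w_{j,-r}$. The corresponding laws have mass $mw_{ir}$ at $e^{rh}$ and mass $mw_{j,-r}$ at $e^{-rh}$. Matching these atoms gives a local pair with $\mathbb Ef_{ij}\ge m\eta_{ij}$, where $\eta_{ij}=\min\{w_{ir},w_{j,-r}\}$. On the other edges, use the uniform vectors and $\eta_{ij}=0$. This defines a point of $P(g)$.

There are at least $M(n-M)$ edges of the first kind. By (7), the sum of $1/\eta_{ij}$ over them is at most $2Mn(k+1)$. The Cauchy–Schwarz inequality and (1) give
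$$\operatorname{gap}(P(g))\ge\frac{M\tanh(h/2)}{k+1}\Big(1-\frac Mn\Big)^2 .$$
This bound does not depend on $g$. Let $n\to\infty$ and then $M\to\infty$, so that $M\tanh(h/2)\to\frac14\ln R$. $\square$

Lemma 2.2 extends Proposition 5.1 to all nonnegative boxes, and we obtain the following theorem.

**Theorem 5.3.** *For $R>1$ and $k\ge1$,*
$$\max\Big\{1,\frac{\ln R}{4(k+1)}\Big\}\le\Gamma_k(R)\le\frac73+\frac{4\ln R}{3k}.\qquad\square$$

## 6 Monomials with two-sided bounds

The covering sets of [14] also allow exponents and positive lower bounds on the product. We therefore consider
$$S'=\big\{(x,y)\;\big|\;x\in[l,u],\ \ x^{b_t}\ge y_t,\ \ \underline c_t\le y_t\le\bar c_t\ \text{ for }t=1,\dots,N\big\},$$
where $l\ge0$, $b_t\in\mathbb R^n_\ge$ and $x^b=\prod_{i:\,b_i>0}x_i^{b_i}$. The monomials need not be distinct.

Let $P'_\infty$ consist of the points $(x,y)$ for which there are laws $\mu_i$ on $[l_i,u_i]$, with means $x_i$, that have the following property. For each $t$, some random point $(X,Y_t)$ satisfies the $t$th constraint and its bounds, with $X_i\sim\mu_i$ for all $i$ and $\mathbb EY_t=y_t$.

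Reducing $y$ may now violate its lower bounds, so we enlarge $x$ instead. Minima of vectors are taken componentwise.

**Theorem 6.1.** *If $(x,y)\in P'_\infty$, then $(\min\{ex,u\},y)\in\operatorname{conv}(S')$. If every monomial involves at most two variables, then $(\min\{2x-l,u\},y)\in\operatorname{conv}(S')$. Neither $e$ nor $2$ can be reduced, even when $l=0$ and $\underline c=0$.*

*Proof.* Let $\xi_i$ be the quantile function of $\mu_i$, and let $M_t=X^{b_t}$ for the $t$th random point. Then $Y_t^*\le M_t^*$. Suppose that $\tilde X(\theta)\in[l,u]$ satisfies
$$\tilde X(\theta)^{b_t}\ge M_t^*(\theta)\qquad\text{for all }t\text{ and }\theta\in(0,1).\tag{8}$$
Then $(\tilde X(\theta),Y_1^*(\theta),\dots,Y_N^*(\theta))\in S'$, so $(\int_0^1\tilde X,y)\in\operatorname{conv}(S')$. As in Lemma 2.1, the $x$-part can then be increased within the box.

For bivariate monomials, take $\tilde X_i(\theta)=\xi_i(\theta/2)$. A union bound gives $\Pr(M_t>\tilde X(\theta)^{b_t})\le\theta$, which implies (8). Also, $\int_0^1\tilde X_i=2\int_0^{1/2}\xi_i\le2x_i-l_i$.

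In general, take $\tilde X_i(\theta)=\exp\big(\theta^{-1}\int_0^\theta\ln\xi_i\big)$, with $\ln0=-\infty$. Let $\Omega$ be an event of probability $\theta$ on which $M_t\ge M_t^*(\theta)$. Summing over the $i$ with $b_{ti}>0$, we have
$$\theta\ln M_t^*(\theta)\le\sum_ib_{ti}\,\mathbb E[\mathbf 1_\Omega\ln X_i]\le\sum_ib_{ti}\int_0^\theta\ln\xi_i,$$
which is (8). The Pólya–Knopp inequality [9, Theorem 335] states that $\int_0^\infty\exp(\theta^{-1}\int_0^\theta\ln\xi)\,d\theta\le e\int_0^\infty\xi$ for $\xi\ge0$. It gives $\int_0^1\tilde X_i\le ex_i$.

For sharpness, take the box $[0,1]^n$, and let every $\mu_i$ be uniform on $\{1,\frac12,\dots,\frac1N\}$. Its mean is $H_N/N$, where $H_N=\sum_{t\le N}1/t$. Take either $n=N!$ and $\beta_t=(t!)^{-1/t}$, or $n=2$ and $\beta_t=2/(t+1)$. Let $G(x)$ be the geometric mean of the variables. For a large exponent $s$, use the constraints
$$G(x)^s\ge y_t,\qquad0\le y_t\le\beta_t^s\qquad(t=1,\dots,N).$$
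The $t$ largest values can be coupled so that $G\ge\beta_t$ with probability at least $t/N$. In the first case, shift them cyclically within blocks of $t$ variables. In the second, pair them in opposite order. Thus $y_t=\beta_t^s\,t/N$ gives a point $(x,y)\in P'_\infty$.

Suppose that $(\min\{\gamma x,u\},y)\in\operatorname{conv}(S')$. By the arithmetic–geometric mean inequality, there is a random variable $G\ge0$ with $\mathbb EG\le\gamma H_N/N$ and $\mathbb E\big[\min\{G/\beta_t,1\}^s\big]\ge t/N$ for all $t$. For $0<\sigma<1$, it follows that $\Pr(G\ge\sigma\beta_t)\ge t/N-\sigma^s$. The $\beta_t$ decrease from $\beta_1=1$. Setting $\beta_{N+1}=0$, we get
$$\mathbb EG\ge\sigma\sum_{t=1}^N(\beta_t-\beta_{t+1})\Pr(G\ge\sigma\beta_t)\ge\sigma\Big(\frac1N\sum_{t=1}^N\beta_t-\sigma^s\Big).$$
Letting $s\to\infty$ and then $\sigma\to1$ shows that a constant $\gamma$ valid for all these systems is at least $\sum_{t\le N}\beta_t/H_N$. As $N\to\infty$, this ratio tends to $\lim_tt\beta_t$, which is $e$ in the first case and $2$ in the second. $\square$

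## 7 Conclusion

Upper bounds on products destroy the exactness of term-by-term convexification for bilinear covering systems. The worst loss is $\frac12\ln R$ up to an additive constant. Sharing on the order of $\ln R$ univariate functions per variable is necessary and sufficient for a worst-case loss independent of $R$, and the limit of such sharing is $4/3$.

Two questions remain. First, our lower bound of $4/3$ concerns relaxations that link terms through univariate information, while Proposition 4.6 excludes only a smaller constant for other tractable relaxations. We do not know whether semidefinite constraints can improve on $4/3$. Second, our arguments use the fact that increasing $x$ preserves feasibility. They give no guarantee for systems of packing constraints or equations.
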